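\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{NN}}

\title{Necessary and Sufficient Conditions for the Universal Consistency of Wide and Deep ReLU Networks with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which widths and weight bounds make logistic loss minimization over ReLU networks universally consistent.
For one hidden layer, we identify an explicit function of the width $k$, the weight bound and the input dimension $d$ that decides the question.
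If it is $o(n)$, every choice of minimizer is universally strongly consistent. If it is not, a single atomless distribution makes every choice inconsistent.
For a constant weight bound, the condition is $k=o(n^2)$ when $d=1$, $k=o(n^{5/4})$ when $d=2$, $k=o(n)$ when $d=3$, and $k=o(n/\log n)$ when $d\geq4$.
For a broad range of deep architectures of depth $D$, the same dichotomy holds with the condition $k^2D^2\log k=o(n)$, for every weight bound of at least $1$.
\end{abstract}

\section{Introduction}

In binary classification, one observes $n$ independent copies of a random vector $(X,Y)\in[0,1]^d\times\{0,1\}$ and uses them to predict $Y$ from $X$. The smallest possible error probability $L^*$ is attained by thresholding the regression function $\eta(x)=E[Y|X=x]$ at $1/2$. A rule is universally consistent if its error probability tends to $L^*$ under every distribution \cite{DGL96}.

For neural networks, the subject begins with \cite{FL93}. There, empirical error minimization over one hidden layer of $k$ threshold units is shown to be universally consistent if $k\to\infty$ and $k=o(n/\log n)$. The dimension bounds of \cite{BHLM19} yield the same sufficient condition for ReLU units and the logistic loss.

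A second line of work, going back to \cite{Bar98}, controls the size of the weights in place of their number. With $k$ ReLU units and weights bounded by $B$, the relevant norm is $V=kB^2$. The corresponding ball of functions has entropy exponent $2d/(d+3)$ in $L^2$ of the Lebesgue measure \cite{SX24}. The complexity bound of \cite{YZ24}, which holds for arbitrary inputs, shows that $V^{2d/(d+3)}\log n=o(n)$ is also enough to control the estimation error.

Ko and Huo \cite{KH24} consider much larger networks, of width or depth at least $n$, with every weight bounded by an increasing function of $n$. They state that a suitable bound makes the logistic loss minimizer universally consistent while it interpolates the data. Their argument has a gap (Appendix \ref{app:discussion}), but it suggests a question that upper bounds on complexity cannot answer. \textbf{For exactly which pairs of network size and weight bound is the logistic loss minimizer universally consistent?}

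Known negative results do not answer it either. Lower bounds based on shattering use a distribution that changes with $n$. Large network classes can contain both consistent and inconsistent empirical risk minimizers \cite{MS19}, and overfitting can be benign in fixed dimension \cite{HHLS23}. Thus a failure of uniform convergence does not by itself imply inconsistency. Inconsistency is known for interpolants of minimal or nearly minimal norm in several settings: kernels \cite{RZ19,HHLS23}, Sobolev spaces \cite{KSNM26}, and univariate networks \cite{KYS23,JVS23}. These results do not locate the network size at which consistency is lost.

\textbf{We show that, for one hidden layer, universal consistency holds if and only if}
\[
k\log\Bigl(1+\frac{\min\{(kB^2)^{2d/(d+3)},\,k^d\}}{k}\Bigr)=o(n),
\]
provided that $k$ and $kB^2$ tend to infinity. When the condition fails, no way of choosing among minimizers restores consistency. \textbf{In particular, dimension three is critical.} A constant weight bound permits widths larger than $n$ exactly when $d\le2$, and for $d\geq4$ it gives no improvement over the classical $o(n/\log n)$. To our knowledge, no necessary and sufficient condition of this kind was known.

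The proof has two parts. The first determines the entropy of the class up to constant factors, jointly in $k$ and $B$. We take from \cite{SX24} the ideas of linearizing a unit on small cells of the parameter space and of using nearly orthogonal ridge functions. Geometric partitions were used for a related purpose in \cite{Mat96}. Our bounds hold for arbitrary inputs and describe the whole transition between the regime governed by the norm and the regime governed by the width.

The second part shows that entropy of order $n$ forces classification errors. A first-order optimality condition implies that every minimizer disagrees with the Bayes classifier on a positive fraction of the sample. We transfer this disagreement to the population by a resampling argument near the threshold, and by a Baire category argument above it.

In summary, we characterize universal consistency for one hidden layer, show that at the threshold it already fails for uniformly distributed inputs when $d\geq2$, and obtain a corresponding characterization for deep networks.

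\subsection{Organization}
Section \ref{sec:prelim} defines the network classes and states the known results we use. Section \ref{sec:main} contains the main theorems and two examples. Section \ref{sec:lemmas} states the lemmas on entropy and overfitting behind them. Appendix \ref{app:discussion} compares our results with \cite{KH24}, and Appendix \ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. Let $\mu$ be the law of $X$ and $\mu_n$ the empirical measure of $X_1,\dots,X_n$. A real function $f$ predicts the label $1$ where $f\geq0$, and $L(f)$ is the resulting error probability. The logistic loss and its risks are
\[
\ell(t,y)=\log\bigl(1+e^{-(2y-1)t}\bigr),\qquad R(f)=E\,\ell(f(X),Y),\qquad R_n(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).
\]
Given compact classes $\cF_n\subset C([0,1]^d)$, a \textbf{logistic rule} over $\{\cF_n\}$ is any measurable choice of minimizers $\widehat f_n$ of $R_n$ over $\cF_n$. It is weakly consistent if $EL(\widehat f_n)\to L^*$, and strongly consistent if $L(\widehat f_n)\to L^*$ almost surely.

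All our counterexamples have $\eta\equiv\frac12+\tau$ for a small $\tau>0$, in which case
\begin{equation}\label{eq:excess}
L(f)-L^*=2\tau\,\mu(f<0).
\end{equation}

\subsection{Notations}
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$, and subscripts indicate further dependence. We write $\mu(g)=\int g\,d\mu$ and
\[
\varrho(t)=\max\{t,0\},\quad \sigma(t)=\frac1{1+e^{-t}},\quad \zeta(t)=\min\{\varrho(-t),1\},\quad T_Mt=\max\{-M,\min\{t,M\}\}.
\]
For $A\subset\R^m$, the entropy $H_\epsilon(A)$ is the logarithm of the least number of balls of radius $\epsilon$ in the norm $\frac1m\|\cdot\|_1$ that cover $A$. Probability measures on $[0,1]^d$ carry the weak topology, which is compact and metrizable. A set of measures is residual if it contains a countable intersection of dense open sets.

\subsection{Neural networks}
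Let $\NN(k,D,B)$ be the set of functions on $[0,1]^d$ realized by ReLU networks with $D$ affine layers and hidden layers of width $k$. All weights and biases are bounded in absolute value by $B$, except that the output bias is bounded by $\max\{B,3\}$. For $B\geq3$, this is the usual bound on the weight magnitude.

We write $\cS(k,B)=\NN(k,2,B)$. A \textbf{unit} is a function $\varrho_\theta(x)=\varrho(\theta\cdot(x,1))$ with $\theta\in\R^{d+1}$ and $\|\theta\|_\infty=1$. By homogeneity,
\[
\cS(k,B)=\Bigl\{a_0+\sum_{j=1}^ka_j\varrho_{\theta_j}:\ |a_0|\le\max\{B,3\},\ |a_1|,\dots,|a_k|\le B^2\Bigr\}.
\]
Splitting large coefficients among copies of a unit shows that
\begin{equation}\label{eq:split}
\sum_{j=1}^Ja_j\varrho_{\theta_j}\in\cS(k,B)\qquad\text{whenever}\qquad J+B^{-2}\sum_{j=1}^J|a_j|\le k.
\end{equation}

\begin{definition}[Capacity]
For the class $\cS(k,B)$, put
\[
V=kB^2,\qquad U=V^{\frac{2d}{d+3}},\qquad \kappa(k,U)=k\log\Bigl(1+\frac{\min\{U,k^d\}}{k}\Bigr).
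\]
For sequences $k_n,B_n$, we write $V_n$, $U_n$ and $\kappa_n=\kappa(k_n,U_n)$.
\end{definition}

By concavity of the logarithm,
\begin{equation}\label{eq:concave}
\kappa(k,U)\geq(\log2)\min\{k,U\},\qquad \kappa(k,tU)\geq t\,\kappa(k,U)\quad(0\le t\le1).
\end{equation}

\begin{definition}[Admissible and rich classes]
A nonempty compact class $\cF\subset C([0,1]^d)$ is admissible if $\alpha f+\beta\in\cF$ whenever $f\in\cF$ and $|\alpha|+|\beta|/3\le1$.

For $a\in(0,1)$, an $a$-packing for $\mu$ is a finite set of functions with $L^2(\mu)$-norms at most $1$ and pairwise $L^1(\mu)$-distances at least $a$. The class $\cF$ is $(a,n)$-rich for $\mu$ if it contains an $a$-packing for $\mu$ with at least $e^{an}$ elements.
\end{definition}

Every class $\NN(k,D,B)$ is admissible, as one sees by rescaling the last layer and moving the output bias.

\subsection{Results from the literature}
\begin{enumerate}
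\item[(F1)] \emph{Cuttings} \cite{CF90,Mat91}. Take finitely many hyperplanes in $\R^d$ with nonnegative weights of sum at most $1$, and let $r\geq1$. Then $\R^d$ is covered by at most $Cr^d$ closed, possibly unbounded, $d$-dimensional simplices such that the hyperplanes meeting the interior of any one simplex have total weight at most $1/r$.

\item[(F2)] \emph{Haussler's bound} \cite{Hau95}. If $A\subset[-M,M]^m$ has pseudo-dimension at most $p$, where $p\geq1$, then $H_\epsilon(A)\le Cp\log(2M/\epsilon)$ for $\epsilon\le M$. This applies in particular to the coordinatewise image under $T_M$ of an affine subspace of dimension $p$.

\item[(F3)] \emph{Sudakov's inequality} \cite[Chapter 3]{LT91}. Let $g$ be a standard Gaussian vector and $w(A)=E\sup_{v\in A}|g\cdot v|$. Then $A$ is covered by at most $\exp(Cw(A)^2/s^2)$ Euclidean balls of radius $s$.

\item[(F4)] \emph{Talagrand's minoration} \cite[Theorem 4.15]{LT91}. There is an absolute constant $C_*\geq1$ with the following property. Let $A\subset\R^n$ be finite, let $\varepsilon$ be a vector of independent fair signs, and let $b=E\max_{v\in A}|\varepsilon\cdot v|$. For every $s>0$, the set $A$ is covered by at most $\exp(C_*^2b^2/s^2)$ translates of $\{u+v:\|u\|_1\le C_*b,\ \|v\|_2\le s\}$.

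\item[(F5)] \emph{Pseudo-dimension of networks} \cite{BHLM19}. A ReLU architecture with $W$ parameters, $D$ layers and $N$ neurons has pseudo-dimension at most $CW\min\{D\log W,N\}$.

\item[(F6)] \emph{Approximation with bounded weights} \cite{OSB24}. Suppose $k$ and $D$ exceed an absolute constant. Every $1$-Lipschitz function from $[0,1]$ to $[-1,1]$ is within uniform distance $C/(k^2D^2\log k)$ of a ReLU network of width at most $k$, depth at most $D$ and weight magnitude at most $1$.
\end{enumerate}

\section{Universal consistency}\label{sec:main}

Our first theorem concerns one hidden layer. Its growth assumptions serve to make the classes eventually contain every fixed network. The proof is in Appendix \ref{pf:shallow}.

\begin{theorem}\label{thm:shallow}
Let $d\geq1$, $k_n\to\infty$ and $k_nB_n^2\to\infty$, and consider logistic rules over $\{\cS(k_n,B_n)\}$.
\begin{enumerate}
\item[(i)] If $\kappa_n/n\to0$, every logistic rule is universally strongly consistent.
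\item[(ii)] Otherwise, there is a distribution with atomless $\mu$ and constant $\eta$ for which no logistic rule is weakly consistent.
\end{enumerate}
\end{theorem}

At the threshold itself, no special marginal is needed. The next theorem applies, for example, to the uniform distribution. It is proved in Appendix \ref{pf:critical}.

\begin{theorem}\label{thm:critical}
In the setting of Theorem \ref{thm:shallow}, let $d\geq2$ and suppose that $\kappa_n/n$ has a finite, positive limit point. Let $\mu$ dominate a positive multiple of the Lebesgue measure on some ball. Then, for all sufficiently small $\tau>0$, no logistic rule is weakly consistent for the marginal $\mu$ and $\eta\equiv\frac12+\tau$.
\end{theorem}

For deep networks, both the weight bound and the dimension disappear from the condition. The proof is in Appendix \ref{pf:deep}.

\begin{theorem}\label{thm:deep}
There is a constant $C_0$ depending only on $d$ with the following property. Let $k_n,D_n\geq C_0$, $k_nD_n\to\infty$ and $B_n\geq1$. Suppose that $k_n$ is bounded or that $\log D_n=O(\log k_n)$. Then statements (i) and (ii) of Theorem \ref{thm:shallow} hold for logistic rules over $\{\NN(k_n,D_n,B_n)\}$, with $\kappa_n$ replaced by $k_n^2D_n^2\log k_n$.
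\end{theorem}

\begin{remark}
Depths strictly between $2$ and $C_0$ are not covered. Also, in Theorem \ref{thm:deep}, and far above the threshold in Theorem \ref{thm:shallow}, the bad marginal comes from the Baire category theorem. We do not claim that it has a density.
\end{remark}

\subsection{Two examples}\label{sec:examples}

\subsubsection{A constant weight bound}
Let $B_n=B$ be fixed. Then $U_n/k_n$ is of order $k_n^{(d-3)/(d+3)}$, and Theorem \ref{thm:shallow} gives the following.
\[
\begin{array}{l|cccc}
 & d=1&d=2&d=3&d\geq4\\ \hline
\text{order of }\kappa_n & k_n^{1/2}&k_n^{4/5}&k_n&k_n\log k_n\\
\text{universally consistent iff }k_n= & o(n^2)&o(n^{5/4})&o(n)&o(n/\log n)
\end{array}
\]
For comparison, suppose that $B_n$ is so large that $U_n\geq k_n^d$. The condition is then $k_n=o(n)$ for $d=1$ and $k_n=o(n/\log n)$ for $d\geq2$.

\subsubsection{Width or depth equal to the sample size}
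Let $k_n=n$ and $\inf_nB_n>0$. With one hidden layer, universal consistency holds if and only if
\[
B_n=o\bigl(n^{\frac{3-d}{4d}}\bigr).
\]
This means $B_n=o(n^{1/2})$ for $d=1$ and $B_n=o(n^{1/8})$ for $d=2$, and it is impossible for $d\geq3$.

For a fixed width $k\geq C_0$, any $B_n\geq1$ and $D_n\to\infty$, universal consistency holds if and only if $D_n=o(\sqrt n)$. In particular, it fails for $D_n=n$.

\section{Entropy and overfitting}\label{sec:lemmas}

The five lemmas of this section are proved in Appendices \ref{pf:upper}--\ref{pf:spikes}.

\subsection{Entropy of networks with one hidden layer}

The first lemma bounds the entropy of the values of a network and of its increments over short distances. Neither bound depends on the number of points.

\begin{lemma}\label{lem:upper}
Let $V\geq1$, $M\geq1$, $\epsilon\in(0,1)$ and $x_1,\dots,x_m\in[0,1]^d$.
\begin{enumerate}
\item[(a)] The set of vectors $(T_Mf(x_i))_{i\le m}$ with $f\in\cS(k,B)$ has entropy
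\[
H_\epsilon\le C\kappa(k,U)+C_{M,\epsilon}\min\{k,U\}.
\]
\item[(b)] Let $x_i'\in[0,1]^d$ satisfy $\|x_i-x_i'\|_1\le h$. For every $r\geq1$, the set of vectors $(T_M(f(x_i)-f(x_i')))_{i\le m}$ with $f\in\cS(k,B)$ has entropy
\[
H_\epsilon\le C_{M,\epsilon}(r^d+V^2h^2/r).
\]
\end{enumerate}
\end{lemma}

We need a matching lower bound for a dense set of marginals. Fix a $C^\infty$ probability density $\omega$ on $\R$ supported in $[0,1]$. Let $\nu_0$ be the measure on $[0,1]^d$ with density $\prod_{i=2}^d\omega(u_i)$. Take points $z_1,\dots,z_K\in(0,1)^d$ with distinct first coordinates, and put
\[
A_l(u)=z_l+(s^2u_1,su_2,\dots,su_d).
\]
Here $s\in(0,1)$ is so small that each $A_l$ maps the cube into itself and the first coordinates of the $z_l$ differ by more than $2s$. Let $\nu$ be the average of the images of $\nu_0$ under $A_1,\dots,A_K$, and let $\cM$ be the set of all such $\nu$. These measures have bounded densities and are weakly dense.

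\begin{lemma}\label{lem:packing}
There is $a\in(0,1)$ depending only on $d$, and for each $\nu\in\cM$ there is $c_\nu\in(0,1)$, such that the following holds whenever $k$ and $U$ are large enough in terms of $\nu$. If $\mu$ is a probability measure with $\mu\geq\gamma\nu$ for some $\gamma>0$, then $\cS(k,B)$ contains a $\gamma a$-packing for $\mu$ with at least $\exp(a\kappa(k,c_\nu U))$ elements.
\end{lemma}

It will be essential that $a$ does not depend on $\nu$.

\subsection{From overfitting to classification errors}

Write $\widehat\cF$ for the random set of minimizers of $R_n$ over $\cF$. When $\eta\equiv\frac12+\tau$, the Bayes classifier always predicts $1$. The next lemma says that over a rich class all minimizers are nevertheless negative on a positive fraction of the sample.

\begin{lemma}\label{lem:overfit}
For every $a\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. If $n\geq n_0$, the class $\cF$ is admissible and $(a,n)$-rich for $\mu$, and $\eta\equiv\frac12+\tau$ with $0<\tau\le\delta$, then
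\[
E\min_{f\in\widehat\cF}\mu_n(\zeta\circ f)\geq\delta.
\]
\end{lemma}

This would be harmless if the negative values were confined to narrow spikes around sample points. The last two lemmas exclude that possibility in two different ways. The first applies to arbitrary admissible classes.

\begin{lemma}\label{lem:generic}
Let $\cF_n$ be admissible classes and let $a\in(0,1)$. Suppose that for every $\nu$ in a weakly dense set, $\cF_n$ is $(a,n)$-rich for $\nu$ for infinitely many $n$. Then there are $\tau>0$ and a residual set of atomless marginals $\mu$ for which, with $\eta\equiv\frac12+\tau$, no logistic rule over $\{\cF_n\}$ is weakly consistent.
\end{lemma}

\begin{lemma}\label{lem:spikes}
Let $n$ run through an infinite set along which $V_n\geq1$ and one of the following holds:
\[
\textup{(A)}\quad U_n=O(n),\qquad\qquad \textup{(B)}\quad \kappa_n=O(n)\text{ and }k_n=o(n).
\]
Then, for every distribution and all data-dependent $f_n\in\cS(k_n,B_n)$,
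\[
E\mu(f_n<0)\to0\qquad\text{implies}\qquad E\mu_n(\zeta\circ f_n)\to0.
\]
\end{lemma}

\appendix

\section{Discussion on the consistency theorem of Ko and Huo}\label{app:discussion}

Theorem 3.2 of \cite{KH24} asserts that, for increasing architectures of width or depth at least $n$, some increasing weight bound and some budget of $c_dn$ nonzero weights make the logistic rule universally strongly consistent. The proof extends the realization map to the Stone--\v{C}ech compactification of the parameter space, with values in the unit ball of $C([0,1]^d)$. That ball is not compact, so the extension property does not apply.

Consider one hidden layer of width $n$, with $c_d$ large enough to allow every weight to be nonzero and with a weight bound of at least $3$. This class is $\cS(n,B_n)$. By Section \ref{sec:examples}, the asserted consistency does hold for $d\le2$ if the bound grows slowly. For $d\geq3$, it fails for every such bound.

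In the consistent cases the mechanism differs from the one proposed in \cite{KH24}, where the empirical loss is at most $(\log2)/n$. By \eqref{eq:ulln} below, $\liminf_nR_n(\widehat f_n)$ is at least the infimum of $R$ over measurable functions, which is positive whenever the labels are noisy.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:upper}}\label{pf:upper}
\begin{proof}
We treat both parts together. Fix $r\geq1$.

\emph{Step 1: cells.} The parameter set $\{\|\theta\|_\infty=1\}$ consists of $2(d+1)$ faces, each a $d$-dimensional cube. In the affine hull of one face, take the hyperplanes $\theta\cdot(x_i,1)=0$, and in part (b) also $\theta\cdot(x_i',1)=0$, each with weight $1/(4m)$. Omit any equation whose left side is constant on the face. Add the at most $3dr$ grid hyperplanes that bound the face and divide it into $\lceil r\rceil^d$ equal cubes, each with weight $1/(6dr)$.

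Apply (F1) with parameter $7dr$. No grid hyperplane meets the interior of a simplex, so the simplices contained in the face cover it. Doing this for every face, we cover the parameter set by at most $N=\lceil Cr^d\rceil$ cells, where $C\geq1$. Each cell has $\ell^\infty$-diameter at most $2/r$.

For a cell $\Delta$, let $I_\Delta$ be the set of $i$ for which $\theta\cdot(x_i,1)$, or in part (b) $\theta\cdot(x_i',1)$, takes both positive and negative values on $\Delta$. Then $|I_\Delta|\le m/r$.

\emph{Step 2: linearization.} Define $v(\theta)\in\R^m$ by $v_i(\theta)=\varrho_\theta(x_i)$ in part (a), and by $v_i(\theta)=\varrho_\theta(x_i)-\varrho_\theta(x_i')$ in part (b). For $\theta\in\Delta$, let $e_\Delta(\theta)$ agree with $v(\theta)$ on $I_\Delta$ and vanish elsewhere. Then $v-e_\Delta$ agrees on $\Delta$ with a linear map $\R^{d+1}\to\R^m$.

The entries of $e_\Delta(\theta)$ are bounded by $h$ in part (b). The same holds in part (a) with $h=2(d+1)/r$, since for $i\in I_\Delta$ the form $\theta\cdot(x_i,1)$ has a zero in $\Delta$. Each condition $v_i(\theta)>t$ is a Boolean combination of boundedly many affine inequalities in $\theta$, so $e_\Delta(\Delta)$ has pseudo-dimension at most $C$. Dudley's entropy integral and (F2), applied on the coordinates in $I_\Delta$, give
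\[
w(e_\Delta(\Delta))\le Ch\sqrt{|I_\Delta|}\le Ch\sqrt{m/r}.
\]

\emph{Step 3: counting.} Let $q=\min\{k,N\}$. Given $f\in\cS(k,B)$, assign each of its $k$ units to a cell containing its parameter, and let $k_\Delta$ be the number assigned to $\Delta$. Call the vector with entries $t_\Delta=\lceil qk_\Delta/k\rceil$ the type of $f$. At most $q$ cells are occupied, so $\sum_\Delta t_\Delta\le2q$. The number of types is therefore at most
\[
\binom{N+2q}{2q}\le\exp\bigl(Cq\log(2N/q)\bigr).
\]

Fix a type. Let $\mathcal W$ be the span of the constant vector and the ranges of the linear maps of the occupied cells, so that $\dim\mathcal W\le(d+1)q+1$. Since $B^2k_\Delta\le Vt_\Delta/q$, the untruncated vector associated with $f$ lies in $\mathcal W+\mathcal K$, where
\[
\mathcal K=\frac Vq\sum_\Delta t_\Delta\operatorname{conv}\bigl(\pm e_\Delta(\Delta)\bigr),\qquad w(\mathcal K)\le CVh\sqrt{m/r}.
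\]
By (F3), $\mathcal K$ is covered by $\exp(CV^2h^2/(r\epsilon^2))$ Euclidean balls of radius $\epsilon\sqrt m/2$. For each center $u$, (F2) gives $H_{\epsilon/2}(T_M(u+\mathcal W))\le C_{M,\epsilon}q$. Since $T_M$ is $1$-Lipschitz, the entropy we seek is at most
\begin{equation}\label{eq:master}
Cq\log(2N/q)+C_{M,\epsilon}\bigl(q+V^2h^2/r\bigr).
\end{equation}
As $q\log(2N/q)\le N$, this proves (b).

\emph{Step 4: choice of $r$ in part (a).} Here $V^2h^2/r=CV^2r^{-3}$ and $V^2=U^{1+3/d}$.

If $U\le k$, take $r=U^{1/d}$. Then \eqref{eq:master} is at most $C_{M,\epsilon}U$.

If $k<U\le k^d$, take $r=(V^2/k)^{1/3}$. Then $r^d=k(U/k)^{(d+3)/3}$ and $q=k$, so \eqref{eq:master} is at most $Ck\log(1+U/k)+C_{M,\epsilon}k$.

If $U>k^d$, take $r=4Mk/\epsilon$, so again $q=k$. For a fixed type, all vectors in $\mathcal K$ are supported on a common set of at most $km/r=\epsilon m/(4M)$ coordinates. Discarding the component in $\mathcal K$ thus moves the truncated vector by at most $\epsilon/2$. Hence \eqref{eq:master} holds without the term $V^2h^2/r$, and what remains is at most $Ck\log(1+k^{d-1})+C_{M,\epsilon}k$.
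\end{proof}

\subsection{Proof of Lemma \ref{lem:packing}}
\begin{proof}
\emph{Step 1: nearly orthogonal ridge functions.} Fix a continuous piecewise linear function $\psi$ supported in $[0,1]$ with $\int\psi^2=1$ that is orthogonal to all polynomials of degree less than $d$. Let $S$ be a positive integer depending only on $d$, chosen below. Write $u=(u_1,u')$. For $\lambda\geq4$, define
\[
\psi_{j,b}(u)=\sqrt\lambda\,\psi(\lambda u_1-j\cdot u'-b),\qquad j\in\Bigl(S\mathbb Z\cap\Bigl[0,\frac\lambda{2d}\Bigr]\Bigr)^{d-1},\quad b\in\mathbb Z\cap\Bigl[0,\frac\lambda2-1\Bigr].
\]
When $d=1$, the variables $j$ and $u'$ are absent. The number $N_0$ of these functions lies between $c\lambda^d$ and $C\lambda^d$.

Let $\Psi(t)=\int\psi(v)\psi(v+t)\,dv$. This function vanishes outside $(-1,1)$, equals $1$ at $0$, and is orthogonal to polynomials of degree less than $d$. For $u'\in[0,1]^{d-1}$, the function $\psi_{j,b}(\cdot,u')$ is supported in $[0,1]$. Integrating in $u_1$ therefore gives
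\[
\nu_0(\psi_{j,b}\psi_{j',b'})=\int\Psi\bigl((j-j')\cdot u'+b-b'\bigr)\prod_{i=2}^d\omega(u_i)\,du'.
\]
For $j=j'$, this is $1$ if $b=b'$ and $0$ otherwise.

For $j\neq j'$, put $m=\|j-j'\|_\infty$. The integral vanishes unless $|b-b'|\le dm$. Integrate first in a coordinate attaining $m$. For every $z\in\R$, Taylor's formula and the vanishing moments give
\[
\Bigl|\int\Psi(\pm mv+z)\omega(v)\,dv\Bigr|=\frac1m\Bigl|\int\Psi(t)\,\omega\Bigl(\pm\frac{t-z}m\Bigr)dt\Bigr|\le Cm^{-1-d}.
\]
In each row of the Gram matrix, the absolute values of the off-diagonal entries thus sum to at most $CS^{-d}\sum_{j\in\mathbb Z^{d-1}\setminus\{0\}}\|j\|_\infty^{-d}$, with $C$ independent of $S$. Choose $S$ so that this is at most $1/2$. All eigenvalues of the Gram matrix are then at least $1/2$.

\emph{Step 2: transfer to $\nu$.} Consider the $N=KN_0$ functions $\varphi=\sqrt K\,\psi_{j,b}\circ A_l^{-1}$. If $x\in[0,1]^d$ and $u=A_l^{-1}x$, then $\|u'\|_\infty\le1/s$. So $\varphi(x)\neq0$ forces $|u_1|\le1/s$, which means that $x_1$ is within $s$ of the first coordinate of $z_l$. These $K$ slabs are disjoint, and the $l$th contains $A_l([0,1]^d)$. Hence the Gram matrix of the functions $\varphi$ in $L^2(\nu)$ also has all eigenvalues at least $1/2$.

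For given $l$ and $j$, at most one $b$ contributes at any point. So, everywhere on the cube,
\begin{equation}\label{eq:pointwise}
\max_\varphi\varphi(x)^2\le CK\lambda,\qquad \sum_\varphi\varphi(x)^2\le CN.
\end{equation}
Each $\varphi$ is a linear combination of at most $C$ units with coefficients bounded by $C_\nu\lambda^{3/2}$.

\emph{Step 3: sparse sums.} Let $N^*=\min\{c_\nu U,k^{(d+1)/2}\}$, with $c_\nu$ chosen below. For large $k$ and $U$, we can choose $\lambda\geq4$ with $cN^*\le N\le N^*$. Put $q=\min\{N,\lfloor c_1k\rfloor\}$, where $c_1\in(0,1)$ depends only on $d$. Then
\begin{equation}\label{eq:height}
K\lambda\le Cq.
\end{equation}
For $d=1$, this holds because $K\lambda\le CN$ and $N\le k$. For $d\geq2$, we have $K\lambda\le C_\nu N^{1/d}\le C_\nu\min\{N^{1/2},k^{3/4}\}\le q$ once $k$ and $U$ are large.

Form $q$ disjoint groups, each consisting of $p=\lfloor N/q\rfloor$ of the functions $\varphi$. A word is a choice of one function $\varphi_i$ and one sign $\varepsilon_i$ for each group, and it defines
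\[
f=q^{-1/2}\sum_{i=1}^q\varepsilon_i\varphi_i.
\]
This function uses at most $Cq\le k/2$ units if $c_1$ is small. The absolute values of its coefficients sum to at most
\[
C_\nu\sqrt q\,\lambda^{3/2}\le C_\nu N^{\frac{d+3}{2d}}\le V/2
\]
if $c_\nu$ is small. By \eqref{eq:split}, $f\in\cS(k,B)$.

For a uniformly random word, $f(x)$ is a sum of independent symmetric variables $Z_i$. By \eqref{eq:pointwise} and \eqref{eq:height}, $\sum_iEZ_i^2\le CN/(qp)\le C$ and $Z_i^2\le C$. Thus
\[
Ef(x)^4\le3\Bigl(\sum_iEZ_i^2\Bigr)^2+\sum_iEZ_i^4\le C
\]
for all $x$ in the cube. Consequently at least half of the words satisfy $\mu(f^4)+\nu(f^4)\le C$. Call these words good.

\emph{Step 4: separation.} The proportion of words that differ from a given word in fewer than $q/4$ groups is at most
\[
\min\{e^{-q/8},\,2^q(2p)^{-3q/4}\}\le(2p)^{-cq},
\]
by Hoeffding's inequality and a union bound. Greedy selection gives at least $\frac12(2p)^{cq}$ good words that pairwise differ in at least $q/4$ groups.

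For two such words, the coefficient vectors have squared distance at least $1/2$. The difference $g$ of their functions therefore has $\nu(g^2)\geq1/4$. Since $\nu(g^2)\le\nu(|g|)^{2/3}\nu(g^4)^{1/3}$, we get $\mu(|g|)\geq\gamma\nu(|g|)\geq c\gamma$. Dividing all the functions by a constant $C\geq1$ produces a $c\gamma$-packing for $\mu$ in $\cS(k,B)$.

It remains to estimate its size. We have $(2p)^2\geq1+N/q$. Treating $q=N$ and $q=\lfloor c_1k\rfloor$ separately, and then using $N\geq cN^*$ and $(1+k^{(d-1)/2})^2\geq1+k^{d-1}$, we obtain
\[
q\log(2p)\geq ck\log(1+N/k)\geq c\,\kappa(k,c_\nu U).
\]
The factor $\frac12$ in the count is absorbed because $q$ is large.
\end{proof}

\subsection{Proof of Lemma \ref{lem:overfit}}\label{pf:overfit}
\begin{proof}
\emph{Step 1: richness passes to the sample.} Put $a'=a^2/256$. We claim that, for $n$ large in terms of $a$,
\begin{equation}\label{eq:sampling}
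P\bigl(\cF\text{ is }(a',n)\text{-rich for }\mu_n\bigr)\geq1/4.
\end{equation}
Take an $a$-packing $\cP\subset\cF$ for $\mu$ with $2e^{a'n}\le|\cP|\le e^{2a'n}$. For distinct $f,g\in\cP$, the variable $|f-g|(X)$ is nonnegative, has mean at least $a$, and has second moment at most $4$. Chernoff's method with $e^{-t}\le1-t+t^2/2$ for $t\geq0$ gives
\[
P\bigl(\mu_n(|f-g|)<a/2\bigr)\le e^{-a^2n/32}.
\]
So with probability at least $1-e^{-a^2n/64}$, all pairs are at distance at least $a/2$ in $L^1(\mu_n)$.

With probability at least $1/2$, the average of $\mu_n(f^2)$ over $\cP$ is at most $2$. In that case at least half of the $f\in\cP$ have $\mu_n(f^2)\le4$. Dividing these functions by $2$ proves \eqref{eq:sampling}.

\emph{Step 2: the minimal loss is below $\log2$.} Condition on $X_1,\dots,X_n$ in the event in \eqref{eq:sampling}. Let $A\subset\R^n$ be the set of vectors of values of the packing, and apply (F4) with $s=a'\sqrt n/5$. If $C_*b\le a'n/5$, each translate in (F4) has $\ell^1$-diameter less than $a'n$ and so contains at most one point of $A$. This gives $C_*b\geq s\sqrt{a'n}$. In either case,
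\[
b\geq\beta n,\qquad\text{where }\beta=(a')^{3/2}/(5C_*).
\]

Set $\delta=\beta^2/400$ and let $\tau\le\delta$. The signs $\xi_i=2Y_i-1$ are independent of the inputs, and can be coupled with fair signs $\varepsilon_i$ so that $P(\xi_i\neq\varepsilon_i)=\tau$. Then $E\|\xi-\varepsilon\|_2\le2\sqrt{n\tau}$. Since $\|v\|_2\le\sqrt n$ on $A$,
\[
E\max_{v\in A}\frac{|\xi\cdot v|}n\geq\beta-2\sqrt\tau\geq\frac\beta2.
\]
Let $G=\log2-\min_{\cF}R_n$, which is nonnegative because $0\in\cF$. Apply the inequality $\ell(t,y)\le\log2-(2y-1)t/2+t^2/8$ to the functions $\pm\beta f$, with $f$ in the packing. It shows that the conditional expectation of $G$ is at least $\beta^2/4-\beta^2/8$. By \eqref{eq:sampling},
\begin{equation}\label{eq:gain}
EG\geq\beta^2/32.
\end{equation}

\emph{Step 3: first-order optimality.} Let $f\in\widehat\cF$. The functions $(1-t)f-3t$, $0\le t\le1$, belong to $\cF$. Differentiating $R_n$ along this segment at $t=0$ gives
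\begin{equation}\label{eq:first}
\sum_{i=1}^n\bigl(\sigma(f(X_i))-Y_i\bigr)\bigl(f(X_i)+3\bigr)\le0.
\end{equation}
We claim that, for all $t\in\R$ and $y\in\{0,1\}$,
\begin{equation}\label{eq:scalar}
(\sigma(t)-y)t+3\bigl(\sigma(t)-\tfrac12\bigr)+\tfrac12\bigl(\ell(t,y)-\log2\bigr)\geq-3\zeta(t).
\end{equation}
If $t\geq0$ and $y=0$, all three terms are nonnegative. If $t\geq0$ and $y=1$, put $u=\sigma(t)-\frac12$. Then $(1-\sigma(t))t\le2u$ because $t\le e^t-1$, and $\log2-\ell(t,1)=\log(1+2u)\le2u$. So the left side is at least $-2u+3u-u=0$. If $t<0$, the three terms are at least $-\zeta(t)$, $-\frac32\zeta(t)$ and $-\frac12\zeta(t)$, respectively. This proves the claim.

The first two terms of \eqref{eq:scalar} sum to $(\sigma(t)-y)(t+3)+3(y-\frac12)$. Averaging over the sample and using \eqref{eq:first}, we find
\[
\mu_n(\zeta\circ f)\geq\frac G6-\Bigl(\frac1n\sum_{i=1}^nY_i-\frac12\Bigr).
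\]
The right side does not depend on the minimizer $f$. By \eqref{eq:gain}, its expectation is at least $\beta^2/192-\tau\geq\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:generic}}
\begin{proof}
We first record an inequality that will be used again. Partition the cube, up to a $\mu$-null set, into $m$ sets $Q$ of positive measure. Let $g$ be a data-dependent function with values in $[0,1]$, and write $\mu(g|Q)$ for its $\mu$-average over $Q$. We have $E\sum_Q\mu_n(Q)^2/\mu(Q)\le1+m/n$ and $\sum_Q\mu(Q)\mu(g|Q)^2\le\mu(g)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
E\sum_Q\mu_n(Q)\,\mu(g|Q)\le(1+m/n)^{1/2}\bigl(E\mu(g)\bigr)^{1/2}.
\end{equation}

Let $a'=a^2/256$, let $\delta$ be given by Lemma \ref{lem:overfit} for $a'$, and take $\tau=\delta$. For samples with marginal $\mu$ and $\eta\equiv\frac12+\tau$, define
\[
\Gamma_n(\mu)=E\min_{f\in\widehat\cF_n}\mu(\zeta\circ f).
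\]

This function is lower semicontinuous. To see this, take a convergent sequence of pairs consisting of a measure and a sample of size $n$, and for each pair a function attaining the inner minimum. By compactness, every subsequence of these functions has a further subsequence that converges uniformly. The limit minimizes $R_n$ for the limiting sample, and the integrals converge. So the inner minimum is jointly lower semicontinuous in the measure and the sample. The law of the sample depends continuously on $\mu$, and the portmanteau theorem gives the claim.

It follows that the sets
\[
\mathcal O_j=\bigcup_{n\geq j}\{\mu:\Gamma_n(\mu)>\delta^2/4\}
\]
are open. To show that they are dense, fix $\nu$ in the given dense set and a neighborhood of $\nu$. The empirical measure of $n$ points drawn from $\nu$ lies in this neighborhood with probability tending to $1$. By \eqref{eq:sampling}, there are therefore arbitrarily large $n$ for which the neighborhood contains a measure $\mu$ with at most $n$ atoms for which $\cF_n$ is $(a',n)$-rich.

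For such $\mu$ and $n$, apply \eqref{eq:CS} to the partition into atoms and to $g=\zeta\circ f$, where $f$ attains the minimum in $\Gamma_n(\mu)$. Together with Lemma \ref{lem:overfit}, this gives $\delta\le(2\Gamma_n(\mu))^{1/2}$. Hence every $\mathcal O_j$ is dense.

The atomless measures are dense, and for each $j$ the measures with an atom of mass at least $1/j$ form a closed set. So the atomless members of $\bigcap_j\mathcal O_j$ form a residual set, which is nonempty by Baire's theorem. For each such $\mu$ and every logistic rule, \eqref{eq:excess} gives
\[
\limsup_n\bigl(EL(\widehat f_n)-L^*\bigr)\geq2\tau\limsup_n\Gamma_n(\mu)\geq\tau\delta^2/2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:spikes}}\label{pf:spikes}
\begin{proof}
The argument is a local version of ghost-sample symmetrization. Fix $t,\delta\in(0,1)$. It suffices to show that
\[
P\bigl(\mu_n(f_n<-t)>2\delta\bigr)\to0.
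\]
An integer $J\geq2$ and a number $\vartheta>0$, both independent of $n$, will be chosen below. Partition the cube into $O(n)$ sets of $\ell^1$-diameter at most $h=\vartheta n^{-1/d}$. Put $X_{i1}=X_i$. Given the sample, draw $X_{i2},\dots,X_{iJ}$ independently from $\mu$ conditioned on the set containing $X_i$. The rows of the array $(X_{ij})$ are independent, and each row is exchangeable.

Say that $f$ marks entry $j$ of row $i$ if $f(X_{ij})<-t$ and $f(X_{il})\geq0$ for all $l\neq j$. By \eqref{eq:CS} and the hypothesis, the expected number of pairs $(i,j)$ with $j\geq2$ and $f_n(X_{ij})<0$ is $o(n)$. It is therefore enough to show that, with probability tending to $1$, no $f\in\cS(k_n,B_n)$ marks the first entry in $\delta n$ or more rows. By exchangeability, we may replace the first entry of row $i$ by entry $\iota_i$, where $\iota$ is uniform on $\{1,\dots,J\}^n$ and independent of the array.

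Fix the array. We construct a list of at most $e^{C_1n}$ vectors in $\{1,\dots,J\}^n$, for large $n$ and with $C_1$ independent of $J$. The list has the following property: for each $f$, some vector on it gives the marked entry in all but at most $\delta n/2$ of the rows in which $f$ marks an entry. Put $\epsilon=\delta t/(4J^2)$.

In case (B), take $\vartheta=1$ and an $\epsilon$-cover of the vectors $(T_1f(X_{ij}))_{i,j}$. By Lemma \ref{lem:upper}(a), its logarithmic size is at most $C\kappa_n+o(n)$. The vector of $f$ differs from its center by less than $t/2$ throughout all but at most $\delta n/2$ rows. In each such row, a marked entry is the unique $j$ at which the center is below $-t/2$. Each center thus supplies one vector for the list.

In case (A), take an $\epsilon$-cover of the vectors $(T_1(f(X_{ij})-f(X_{il})))_{i,j,l}$. Again the vector of $f$ differs from its center by less than $t/2$ throughout all but at most $\delta n/2$ rows. In each such row, a marked entry is the unique $j$ for which the center is negative at $(i,j,l)$ for all $l\neq j$. We have $V_n^2\le C_2n^{1+3/d}$ for some $C_2$ depending on the sequence. Lemma \ref{lem:upper}(b) with $r=(\beta n)^{1/d}$ bounds the logarithmic size of the cover by
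\[
C_\epsilon\bigl(\beta+C_2\vartheta^2\beta^{-1/d}\bigr)n.
\]
Given $J$, choose $\beta$ and then $\vartheta$ so small that this is at most $n$. So $C_1=1$ works.

A fixed vector agrees with $\iota$ in at least $\delta n/2$ rows with probability at most $2^nJ^{-\delta n/2}$. The probability in question is hence at most $e^{C_1n}2^nJ^{-\delta n/2}$, which tends to $0$ if $J$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shallow}}\label{pf:shallow}
\begin{proof}
Write $\cF_n=\cS(k_n,B_n)$.

(i) We use only the following two properties.
\begin{enumerate}
\item[(P1)] For all $M\geq1$ and $\epsilon\in(0,1)$, the entropy $H_\epsilon$ of $T_M\cF_n$ on $n$ points is $o(n)$, uniformly in the points.
\item[(P2)] Every finite linear combination of units belongs to $\cF_n$ for all large $n$.
\end{enumerate}
The first follows from Lemma \ref{lem:upper}(a) and \eqref{eq:concave}, and the second from \eqref{eq:split}.

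The loss is $1$-Lipschitz in its first argument. By (P1) and Pollard's inequality \cite[Theorem 29.1]{DGL96}, the probability that $\sup_{f\in\cF_n}|R_n(T_Mf)-R(T_Mf)|$ exceeds $\epsilon$ is at most $8\exp(o(n)-c_{M,\epsilon}n)$. So this supremum tends to $0$ almost surely. Since $\ell(T_Mt,y)\le\ell(t,y)+e^{-M}$, we obtain, almost surely,
\begin{equation}\label{eq:ulln}
R(T_M\widehat f_n)\le R_n(\widehat f_n)+e^{-M}+o(1).
\end{equation}

Let $R^*$ be the infimum of $R$ over measurable functions. It is also the infimum over finite linear combinations $g$ of units, since these are dense in $C([0,1]^d)$ and hence in $L^1(\mu)$. For each such $g$, (P2) and the strong law of large numbers give $\limsup_nR_n(\widehat f_n)\le R(g)$ almost surely. Thus $\limsup_nR(T_M\widehat f_n)\le R^*+e^{-M}$ almost surely.

Truncation does not change the predicted labels, and $L(f)-L^*\le\sqrt{2(R(f)-R^*)}$ for all $f$ \cite{Zha04}. Letting $M\to\infty$ proves (i).

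(ii) Pass to a subsequence along which $\kappa_n\geq\beta n$ for some $\beta\in(0,1)$, and along which either $U_n=O(n)$ or $U_n/n\to\infty$. Let $a$ be as in Lemma \ref{lem:packing}.

Suppose first that $U_n=O(n)$, and take any $\mu=\nu\in\cM$. By Lemma \ref{lem:packing} and \eqref{eq:concave}, $\cF_n$ is eventually $(a\beta c_\nu,n)$-rich for $\mu$. For small $\tau$, Lemma \ref{lem:overfit} shows that $E\mu_n(\zeta\circ\widehat f_n)$ stays bounded away from $0$ for every logistic rule. By Lemma \ref{lem:spikes}(A), $E\mu(\widehat f_n<0)$ does not tend to $0$. Now \eqref{eq:excess} gives inconsistency.

Suppose next that $U_n/n\to\infty$. We claim that, for every $\nu\in\cM$ and all large $n$ in the subsequence,
\begin{equation}\label{eq:uniform}
\kappa(k_n,c_\nu U_n)\geq\beta n/2.
\end{equation}
Put $x=U_n/k_n$. If $x\geq c_\nu^{-2}$, then $(1+c_\nu x)^2\geq1+x$, and so $\kappa(k_n,c_\nu U_n)\geq\kappa_n/2$. If $x<c_\nu^{-2}$, then
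\[
k_n\log(1+c_\nu x)\geq\frac{c_\nu U_n}{1+1/c_\nu}\geq\beta n
\]
for large $n$, while $k_n\log(1+k_n^{d-1})\geq\kappa_n\geq\beta n$. The smaller of these two quantities is $\kappa(k_n,c_\nu U_n)$, which proves \eqref{eq:uniform}.

By Lemma \ref{lem:packing}, for every $\nu\in\cM$ the class $\cF_n$ is $(a\beta/2,n)$-rich for $\nu$ infinitely often. The constant $a\beta/2$ does not depend on $\nu$, so Lemma \ref{lem:generic} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critical}}\label{pf:critical}
\begin{proof}
Pass to a subsequence along which $\kappa_n/n$ has a finite, positive limit and either $U_n=O(n)$ or $U_n/n\to\infty$.

In the second case, $k_n=o(n)$. Indeed, suppose that $k_n\geq\beta n$ along a further subsequence, with $\beta>0$. Since $d\geq2$, the number $N_n=\min\{U_n,k_n^d\}$ then satisfies $N_n/n\to\infty$. The map $k\mapsto k\log(1+N_n/k)$ is increasing, so $\kappa_n/n\geq\beta\log(1+N_n/(\beta n))\to\infty$, a contradiction. Thus Lemma \ref{lem:spikes} applies in both cases.

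Choose $\nu\in\cM$ supported in the given ball. Then $\mu\geq\gamma\nu$ for some $\gamma>0$. By Lemma \ref{lem:packing} and \eqref{eq:concave}, there is $a_1>0$ such that $\cS(k_n,B_n)$ is eventually $(a_1,n)$-rich for $\mu$. Lemma \ref{lem:overfit}, Lemma \ref{lem:spikes} and \eqref{eq:excess} now give the conclusion for all sufficiently small $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}\label{pf:deep}
\begin{proof}
In this proof, $\cF_n=\NN(k_n,D_n,B_n)$ and $\kappa_n=k_n^2D_n^2\log k_n$. We take $C_0\geq d+6$ and use three constructions, each with weight magnitude at most $1$.

First, a scalar can be passed through a layer by $t=\varrho(t)-\varrho(-t)$. This lets us increase the depth of a network, and compose networks through a scalar so that their depths add.

Second, a fixed linear combination of units can be written with $J$ units and coefficients bounded by $1$, for some $J$. It is realized with width $J$ and depth $2$. It is also realized with width $d+3$ and depth $J+1$: each layer carries $x$, computes one unit, and carries the sums of the positive and of the negative terms so far. Since $\max\{k_n,D_n\}\to\infty$, the combination is eventually realized with width $k_n$ and depth $\lfloor D_n/3\rfloor$.

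Third, by keeping $\lfloor k_n/2\rfloor$ copies of the positive and of the negative part in each layer, a network of depth $\lfloor D_n/3\rfloor$ can multiply a scalar by any positive number up to $\lfloor k_n/2\rfloor^{\lfloor D_n/3\rfloor-1}$. This exceeds $\kappa_n$ if $C_0$ is large.

(i) The first two constructions give (P2). By (F5), the pseudo-dimension of $\cF_n$ is at most $Ck_n^2D_n^2\min\{\log(k_nD_n),k_n\}$. Under our assumptions this is $O(\kappa_n)$, so (F2) gives (P1). The proof of Theorem \ref{thm:shallow}(i) now applies.

(ii) Let $\nu$ have a density that is constant on the cells of a finite grid. Such measures are weakly dense. The distribution function $\Phi$ of the first coordinate is continuous and piecewise linear. So $x\mapsto\Phi(x_1)$ is a finite linear combination of units, and it maps $\nu$ to the uniform distribution on $[0,1]$.

Let $m=\lfloor c\kappa_n\rfloor$ with $c\le1$, and let $\Lambda(t)=\max\{0,\min\{t,1-t\}\}$. For $v\in\{0,1\}^m$, put
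\[
g_v(t)=\sum_{i=1}^mv_i\Lambda(mt-i+1).
\]
The function $g_v/m$ is $1$-Lipschitz. If $c$ is small and $C_0$ is large, (F6) gives a network $h_v$ of width $k_n$ and depth $\lfloor D_n/3\rfloor$ with $|mh_v-g_v|\le1/100$ on $[0,1]$. By the three constructions,
\[
f_v(x)=m\,h_v(\Phi(x_1))
\]
belongs to $\cF_n$ for large $n$, and $|f_v|\le1$.

Greedy selection and Hoeffding's inequality give at least $e^{m/8}$ vectors $v$ with pairwise Hamming distances at least $m/4$. Since $\int\Lambda=1/4$, the corresponding functions $f_v$ have pairwise $L^1(\nu)$-distances at least $1/16-1/50>1/25$.

If $\kappa_n/n$ does not tend to $0$, it follows that $\cF_n$ is $(a,n)$-rich for $\nu$ infinitely often, with $a$ independent of $\nu$. Lemma \ref{lem:generic} completes the proof.
\end{proof}

\end{document}
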